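# ADMM with fresh sketches: a sharp convergence threshold, and a dual step that removes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-and-solve ADMM replaces the Hessian in the $x$-subproblem by a random approximation. Its existing analysis needs the changes in this approximation to be summable, which excludes drawing a new sketch at each iteration. We show that with fresh sketches the method can diverge almost surely, even on a six-variable ridge regression. We then attach to each sketching distribution an efficiency $\eta$. For every convex regularizer, ADMM with dual step $\tau\le1$ converges almost surely, at the ergodic rate $\mathcal O(1/t)$, when $\eta>2\tau/(2+\tau)$. This threshold is sharp for every $\tau$ and equals $2/3$ for standard ADMM. Under strong convexity and a rank condition the convergence is linear. Finally, a self-tuning dual step removes the threshold. It gives global $\mathcal O(1/t)$ convergence for NysADMM, and for fresh Nyström sketches of any size of the current Hessian of a generalized linear model, with no summability hypothesis on the metric.

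## 1 Introduction

On large problems, the cost of the Alternating Direction Method of Multipliers (ADMM) is usually dominated by its $x$-subproblem. Randomized linear algebra suggests a remedy: sketch the Hessian and take one Newton-like step. Frangella, Diamandis, Stellato and Udell [1] built the Generalized Newton Inexact ADMM (GeNI-ADMM) framework to analyze such methods, following convergence questions raised in [2, 3].

Their guarantees rest on a hypothesis about the Hessian approximations $\Theta^k$ [1, Assumption 4]:
$$\|x^k-x^\star\|^2_{\Theta^k}\le(1+\zeta^{k-1})\|x^k-x^\star\|^2_{\Theta^{k-1}},\qquad \sum_k\zeta^k<\infty. \tag{1}$$
Freezing the metric enforces (1). But independent sketches, as used in the logistic regression experiment of [1], keep fluctuating forever. For the true Hessian, (1) is a property of the very trajectory under study. So it has remained unknown whether these methods converge when the metric is refreshed at every iteration.

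We show that fresh sketches can destabilize ADMM even though every step decreases the subproblem objective. We locate the point at which this begins, and show how to restore convergence beyond it.

### 1.1 Contributions

1. We give a second-moment condition under which ADMM with independent random metrics converges almost surely at rate $\mathcal O(1/t)$ (Theorem 1), and linearly for strongly convex problems (Theorem 2).
2. We prove that the threshold in this condition is optimal (Theorem 3), and that sketch-and-solve ADMM can diverge despite the correction term of [1] (Proposition 1).
3. We give a self-tuning dual step under which (1) is unnecessary for metrics built from the current Hessian (Theorem 4).
4. We derive explicit rules for common sketches. For example, a debiased Gaussian sketch of a $d$-dimensional subproblem gives mean-square convergence on all problems if and only if it has at least $6d+8$ rows.

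### 1.2 Roadmap

Sections 2–4 give the problem, the algorithm and the assumptions. Sections 5 and 6 prove convergence above the threshold, and Section 7 proves divergence below it. Section 8 treats the current Hessian, and Section 9 treats specific sketches.

### 1.3 Notation and preliminaries

We write $\preceq$ for the Loewner order, $\|x\|_P^2=x^TPx$, and $g^*$ for the conjugate of $g$. The Bregman divergence of $h$ is $B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The operator $\mathbb E_k$ conditions on everything computed before the $k$th sketch is drawn. The positive constants $c$ and $C$ may change from line to line.

The Nyström approximation of $H\succeq0$ with test matrix $\Omega$ is $\hat H=H\Omega(\Omega^TH\Omega)^\dagger\Omega^TH$. It satisfies $0\preceq\hat H\preceq H$ and
$$v^T(H-\hat H)v=\min_w\|v-\Omega w\|_H^2. \tag{2}$$

## 2 Problem statement and ADMM

We consider
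$$\text{minimize}\quad f(x)+g(z)\qquad\text{subject to}\quad Mx-z=0, \tag{3}$$
where $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $g$ is closed, proper and convex. In particular, $g$ may encode constraints. Let $F^\star$ be the optimal value and fix a penalty $\rho>0$. A *saddle point* is a triple satisfying
$$z^\star=Mx^\star,\qquad\nabla f(x^\star)+\rho M^Tu^\star=0,\qquad\rho u^\star\in\partial g(z^\star).$$
ADMM minimizes the augmented Lagrangian
$$\mathcal L(x,z,u)=f(x)+g(z)+\rho\langle u,Mx-z\rangle+\tfrac\rho2\|Mx-z\|^2$$
in $x$, then in $z$, and then updates $u$.

## 3 GeNI-ADMM with fresh sketches

Algorithm 1 replaces the minimization in $x$ by one preconditioned gradient step. It is convenient to begin each cycle with the $z$-update.

> **Algorithm 1 (ADMM with fresh sketches).**
> **Input:** dual steps $\tau_k\in(0,1]$, and $x^1,u^0$ with $g^*(\rho u^0)<\infty$. For $k=1,2,\dots$:
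> 1. $z^k=\operatorname{argmin}_z\mathcal L(x^k,z,u^{k-1})$ and $p^k=Mx^k-z^k$.
> 2. $u^k=u^{k-1}+\tau_kp^k$ and $r^k=\nabla f(x^k)+\rho M^T(u^k+p^k)$.
> 3. Draw a symmetric matrix $D^k$ and set $x^{k+1}=x^k-D^kr^k$.

Here $r^k=\nabla\phi_k(x^k)$, where $\phi_k=\mathcal L(\cdot,z^k,u^k)$ is the subproblem objective. If $p^k=0$ and $r^k=0$, the iterate is a saddle point.

Taking $\tau_k=1$ and $D^k=(\Theta^k+\rho M^TM)^{-1}$ gives GeNI-ADMM with $f$ fully linearized and an exact $z$-update. For quadratic $f$ with Hessian $H$, the choice $\Theta^k=\hat H^k+\|H-\hat H^k\|I$ gives sketch-and-solve ADMM [1, Algorithm 4].

### 3.1 Related work

Analyses of variable-metric ADMM ask the metrics to decrease or to have summable changes [1, 4, 5, 6]. For a fixed metric, He, Ma and Yuan found the optimal linearization constants: $3/4$ for ADMM and $(2+\tau)/4$ for the augmented Lagrangian method [7]. Our condition reduces to these constants when there is no randomness.

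Two randomized methods are close to ours. Gao, Xu and Zhang [8] obtain an $\mathcal O(1/t)$ rate for uniformly sampled coordinate blocks. They shrink the dual step to the sampling fraction and add a proximal term to the second block. RandProx [9] allows unbiased estimates of a proximal update, in an iteration rescaled according to their variance. Neither covers general random metrics in unmodified ADMM. Fresh sketches have also been studied for least squares and ridge regression [10, 11], where no multiplier is updated.

Our proofs borrow three ideas. Measuring distance in the inverse of the mean preconditioner is standard for randomized coordinate methods [8, 12]. Hong and Luo [13] play descent of the augmented Lagrangian against a small dual step, under an error bound. Step sizes built from accumulated squared residuals come from AdaGrad [14].

## 4 Technical preliminaries and assumptions

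We use the Robbins–Siegmund theorem [15] in the following form. Let $V_k,a_k,b_k\ge0$ be adapted, with $\mathbb E_kV_{k+1}\le V_k-a_k+b_k$. Then, almost surely on the event $\sum b_k<\infty$, the sequence $V_k$ has a finite limit and $\sum a_k<\infty$.

### 4.1 Assumptions

**Assumption 1.** Problem (3) has a saddle point.

**Assumption 2.** There is $H\succeq0$ with $B_f(x',x)\le\frac12\|x'-x\|_H^2$ for all $x,x'$. We set $K=H+\rho M^TM$.

**Assumption 3.** The dual step is a constant $\tau\in(0,1]$. The $D^k$ are independent copies of a symmetric matrix $D$ with finite second moments and $\mathbb ED\succ0$. We set $P=(\mathbb ED)^{-1}$.

The sketch may be biased, and $D$ may be singular. Section 8 replaces Assumptions 2 and 3.

### 4.2 The efficiency of a sketch

**Definition 1.** The *efficiency* of $D$ is the largest real number $\eta$ with
$$\mathbb E[D(K+\eta P)D]\preceq2P^{-1}. \tag{4}$$
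The *critical efficiency* is $\eta_\tau=2\tau/(2+\tau)$.

Efficiency measures descent per unit of squared step length. With $\Xi_k=\frac12\mathbb E_k\|D^kr^k\|_P^2$, Assumption 2 and (4) give
$$\mathbb E_k\phi_k(x^{k+1})\le\phi_k(x^k)-\|r^k\|_{P^{-1}}^2+\tfrac12\mathbb E_k\|D^kr^k\|_K^2\le\phi_k(x^k)-\eta\,\Xi_k. \tag{5}$$
When $\eta\ge0$, Jensen's inequality gives
$$K\preceq(2-\eta)P,\qquad\Xi_k\ge\tfrac12\|r^k\|^2_{P^{-1}}. \tag{6}$$

If $D$ is deterministic, $\eta>\eta_\tau$ means $P\succ\frac{2+\tau}4K$. If $\mathbb ED=K^{-1}$ and $\mathbb E[DKD]=(1+v)K^{-1}$, then $\eta=(1-v)/(1+v)$, so $\eta>2/3$ means $v<1/5$.

**Lemma 1.** If $DKD\preceq D$ almost surely and $qP\preceq K$, then $\eta\ge q$.

*Proof.* We have $D(K+qP)D\preceq2DKD\preceq2D$. Take expectations. ∎

### 4.3 Normalization

In the proofs we divide $f$ and $g$ by $\rho$ and multiply $D^k$ by $\rho$, so that $\rho=1$. We then move a chosen saddle point to the origin, replacing $f$ and $g$ by
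$$f(x^\star+x)-f(x^\star)+\langle u^\star,Mx\rangle\quad\text{and}\quad g(z^\star+z)-g(z^\star)-\langle u^\star,z\rangle.$$
This translates the iterates and preserves $\eta$. Afterwards $f$, $g$ and $g^*$ are nonnegative and vanish at $0$.

## 5 Sublinear convergence

**Theorem 1 (Convergence above the threshold).** Let Assumptions 1–3 hold with $\eta>\eta_\tau$, and put $\mu=1-\eta_\tau/\eta$. Then $(x^k,z^k,u^k)$ converges almost surely to a saddle point, and $\sum_k\mathbb E(\|p^k\|^2+\|r^k\|^2)<\infty$.

For each saddle point there is a constant $\Gamma$ such that the averages $\bar x^t,\bar z^t$ of the first $t$ iterates satisfy
$$\mathbb E\|M\bar x^t-\bar z^t\|^2\le\frac{8\Gamma}{\mu\rho\tau t^2},\qquad
\mathbb E\,|f(\bar x^t)+g(\bar z^t)-F^\star|\le\frac1t\left(\Gamma+\|u^\star\|\sqrt{\frac{8\rho\Gamma}{\mu\tau}}\right).$$
If $\rho u^0\in\partial g(Mx^1)$, one may take $\Gamma=\frac2\tau\left(\|x^1-x^\star\|_P^2+\rho\|u^0-u^\star\|^2\right)$.

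These bounds have the same form as those for the fixed metric $P$. The fluctuations of the sketch enter only through the margin $\mu$.

### 5.1 Our approach

We track the distance to the saddle point and the augmented Lagrangian. Infeasibility decreases the first and increases the second. Primal movement does the opposite. A positive combination of the two bounds makes both effects favorable precisely when $\eta>\eta_\tau$.

In normalized form, let $y^k=u^{k-1}+p^k$. The $z$-update gives $y^k\in\partial g(z^k)$. Define
$$\begin{aligned}
G_k&=\langle\nabla f(x^k),x^k\rangle+\langle y^k,z^k\rangle\ \ge\ f(x^k)+g(z^k)+g^*(y^k),\\
\mathcal L_k&=\mathcal L(x^k,z^k,u^{k-1})=f(x^k)+g(z^k)+\tfrac12\|y^k\|^2-\tfrac12\|u^{k-1}\|^2,\\
W_k&=X_k+\tfrac1{2\tau_{k-1}}\|u^{k-1}\|^2+g^*(u^{k-1}),\qquad X_k=B_h(x^\star,x^k),
\end{aligned}$$
where $\tau_0=\tau_1$. Until Section 8 we take $h=\frac12\|\cdot\|_P^2$, so that $X_k=\frac12\|x^k\|_P^2$.

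### 5.2 Controlling the distance and the augmented Lagrangian

The first lemma does not depend on how $x^{k+1}$ is chosen.

**Lemma 2.** For any dual steps $\tau_k\in(0,1]$,
$$\langle r^k,x^k\rangle\ge G_k+\left(1+\tfrac{\tau_k}2\right)\|p^k\|^2+\tfrac1{2\tau_k}\left(\|u^k\|^2-\|u^{k-1}\|^2\right)+g^*(u^k)-g^*(u^{k-1}), \tag{7}$$
$$\mathcal L_{k+1}\le\mathcal L_k+\tau_k\|p^k\|^2+\phi_k(x^{k+1})-\phi_k(x^k). \tag{8}$$

*Proof.* Since $Mx^k=z^k+p^k$ and $u^k+p^k=y^k+\tau_kp^k$,
$$\langle r^k,x^k\rangle=G_k+\langle u^k+p^k,p^k\rangle+\tau_k\langle p^k,z^k\rangle.$$
Expanding $\|u^k\|^2$ shows that $\langle u^k+p^k,p^k\rangle$ equals the sum of the two quadratic terms in (7). Next, $u^k=(1-\tau_k)u^{k-1}+\tau_ky^k$ and $z^k\in\partial g^*(y^k)$. Hence $g^*(u^k)$ is finite by induction, and
$$g^*(u^k)-g^*(u^{k-1})\le\tau_k\left(g^*(y^k)-g^*(u^{k-1})\right)\le\tau_k\langle z^k,p^k\rangle. \tag{9}$$
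This proves (7). For (8), the $z$-update gives $\mathcal L_{k+1}\le\phi_k(x^{k+1})$, and the $u$-update gives $\phi_k(x^k)=\mathcal L_k+\tau_k\|p^k\|^2$. ∎

The value $\mathcal L_k$ may be negative, but $W_k$ compensates for this.

**Lemma 3.** Under the hypotheses of Theorem 1, $\mathcal L_k\ge-\eta_\tau W_k$.

*Proof.* Write $x,y,z,u$ for $x^k,y^k,z^k,u^{k-1}$. Since $u-z=y-Mx$, the Fenchel–Young inequality gives
$$\tfrac12\left(g(z)+g^*(u)\right)-\tfrac14\|u\|^2\ge\tfrac14\|z\|^2-\tfrac14\|u-z\|^2\ge-\tfrac14\|y-Mx\|^2.$$
Using $1/\eta_\tau=1/\tau+1/2$ and $f,g,g^*\ge0$, we obtain
$$\begin{aligned}
W_k+\mathcal L_k/\eta_\tau&\ge\tfrac12\|x\|_P^2+\left(\tfrac1{2\tau}+\tfrac14\right)\|y\|^2-\tfrac14\|y-Mx\|^2\\
&=\tfrac12\|x\|_P^2+\tfrac1{2\tau}\left\|y+\tfrac\tau2Mx\right\|^2-\tfrac{2+\tau}8\|Mx\|^2.
\end{aligned}$$
This is nonnegative, because (6) gives $M^TM\preceq(2-\eta_\tau)P=\frac4{2+\tau}P$. ∎

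The last lemma is an Opial-type argument, proved in Appendix A.

**Lemma 4.** Let $h$ be differentiable and strongly convex. Suppose that almost surely $p^k\to0$, $r^k\to0$ and $\tau_k\to\tau_\infty>0$. Suppose also that, for each saddle point, the corresponding sequence $W_k$ converges almost surely. Then the iterates converge almost surely to a saddle point.

### 5.3 Proof of Theorem 1

Because $\mathbb ED=P^{-1}$, we have $\mathbb E_kX_{k+1}=X_k-\langle r^k,x^k\rangle+\Xi_k$. With Lemma 2 and (5), this yields
$$\mathbb E_kW_{k+1}\le W_k-G_k-\left(1+\tfrac\tau2\right)\|p^k\|^2+\Xi_k, \tag{10}$$
$$\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k+\tau\|p^k\|^2-\eta\,\Xi_k. \tag{11}$$
Let $V_k=W_k+\mathcal L_k/\eta$ and $\Gamma=V_1$. Lemma 3 gives $V_k\ge\mu W_k\ge0$. Inequalities (10) and (11) give
$$\mathbb E_kV_{k+1}\le V_k-G_k-\mu\left(1+\tfrac\tau2\right)\|p^k\|^2.$$
Therefore
$$\sum_k\mathbb EG_k\le\Gamma,\qquad\sum_k\mathbb E\|p^k\|^2\le\Gamma/\mu,\qquad\mathbb EW_k\le\Gamma/\mu.$$

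Summing (11) and using Lemma 3 now shows $\sum\mathbb E\,\Xi_k<\infty$, so $\sum\mathbb E\|r^k\|^2<\infty$ by (6). The Robbins–Siegmund theorem applied to (10) shows that $W_k$ converges almost surely. The saddle point was arbitrary, so Lemma 4 applies.

For the rates, note that $M\bar x^t-\bar z^t=(u^t-u^0)/(\tau t)$ and $\mathbb E\|u^k\|^2\le2\tau\Gamma/\mu$ for $k\ge0$. This proves the feasibility bound. By convexity, the nonnegative quantity $f(\bar x^t)+g(\bar z^t)$ has mean at most $\Gamma/t$. In the original variables this quantity is
$$f(\bar x^t)+g(\bar z^t)-F^\star+\rho\langle u^\star,M\bar x^t-\bar z^t\rangle,$$
so the objective bound follows from Cauchy–Schwarz.

Finally, suppose $u^0\in\partial g(Mx^1)$. Then $z^1=Mx^1$, and
$$\mathcal L_1+g^*(u^0)=f(x^1)+\langle u^0,Mx^1\rangle\le\tfrac12\|x^1\|_K^2+\tfrac12\|u^0\|^2.$$
Both terms on the left are nonnegative. Since $\max\{1,1/\eta\}\le3/(2\tau)$ and $K\preceq2P$, we get $V_1\le\frac2\tau(\|x^1\|_P^2+\|u^0\|^2)$. ∎

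## 6 Linear convergence

**Theorem 2.** In the setting of Theorem 1, suppose that $MM^T\succ0$ and that
$$\|x-x^\star\|_P^2\le\kappa_1\langle\nabla f(x)-\nabla f(x^\star),x-x^\star\rangle\quad\text{for all }x.$$
Let $\kappa_2=\|P\|/(\rho\lambda_{\min}(MM^T))$. Then
$$\mathbb E\left(\|x^k-x^\star\|^2+\|u^k-u^\star\|^2\right)\le C(1-\delta)^k,\qquad\delta=\frac{\mu}{\kappa_1+42\kappa_2/\tau}.$$

A suitable $\kappa_1$ exists whenever $f$ is strongly convex. Write $\sigma_f$ and $L_f$ for the strong convexity and smoothness constants. The linear rate in [1] needs both (1) and $\Theta^k\succ(L_f^2/\sigma_f)I$. Theorem 2 needs neither.

*Proof.* Let $\theta=(\eta+\eta_\tau)/2$, so that $1-\eta_\tau/\theta=\eta/\theta-1\ge\mu/2$. Define
$$\Phi_k=W_k+\mathcal L_k/\theta+\tfrac1{2\tau}g^*(u^{k-1}),\qquad T_k=G_k+g^*(u^{k-1})+\|p^k\|^2+\Xi_k.$$
Lemma 3 gives $\Phi_k\ge\frac\mu2W_k$. Combining (10), (11), the first inequality of (9), and $g^*(y^k)\le G_k$ gives
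$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\tfrac\mu2T_k.$$

It remains to bound $\Phi_k$ by $T_k$. Put $w=u^k+p^k$, so that $M^Tw=r^k-\nabla f(x^k)$. By (6) and cocoercivity of $\nabla f$,
$$\|r^k\|^2\le2\|P\|\,\Xi_k,\qquad\|\nabla f(x^k)\|^2\le\|H\|G_k\le2\|P\|G_k.$$
Thus $\|w\|^2\le4\kappa_2T_k$. We also have $u^{k-1}=w-(1+\tau)p^k$, $y^k=w-\tau p^k$, $\mathcal L_k\le G_k+\frac12\|y^k\|^2$, and $\tau/\theta\le3/2$. Hence
$$\begin{aligned}
\tau(\Phi_k-X_k)&\le\tfrac12\|u^{k-1}\|^2+\tfrac34\|y^k\|^2+\tfrac32\left(G_k+g^*(u^{k-1})\right)\\
&\le\tfrac52\|w\|^2+\tfrac{11}2T_k\le21\kappa_2T_k,
\end{aligned}$$
where the last step uses $\kappa_2\ge1/2$, a consequence of (6). Since $X_k\le\frac{\kappa_1}2G_k$, we conclude that $\mathbb E_k\Phi_{k+1}\le(1-\delta)\Phi_k$. ∎

## 7 Divergence below the threshold

For $K\succ0$, call $D$ *isotropic* if the law of $K^{1/2}DK^{1/2}$ is invariant under orthogonal conjugation.

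**Theorem 3 (Sharpness).** Fix $\tau\in(0,1]$. Let $f=0$ and $H=0$, let $g$ be the indicator of $\{0\}$, and let $M$ be injective. Start from $u^0=0$ and $x^1\ne0$.

1. For every isotropic $D$ satisfying Assumption 3 with $\eta\le\eta_\tau$, we have $\inf_k\mathbb E(\|p^k\|^2+\|r^k\|^2)>0$.
2. Let $0<\eta'<\eta_\tau$ and $M=I$. For some dimension $d$, there is a bounded, uniformly positive definite random $\Theta$ such that $D=(\Theta+\rho I)^{-1}$ has efficiency greater than $\eta'$, yet the iterates diverge exponentially almost surely.

Thus no smaller constant can replace $\eta_\tau$ in Theorem 1. For isotropic sketches, $\eta>\eta_\tau$ is necessary and sufficient for a guarantee that holds on all problems. A particular problem may still be solved below the threshold.

*Proof of part 1.* Here $z^k=0$, $g^*=0$ and $G_k=0$. Isotropy makes (4) an equality, so (5), (7) and (8) are equalities too. Therefore $\Phi_k=\mathcal L_k+\eta_\tau W_k$ satisfies
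$$\mathbb E_k\Phi_{k+1}=\Phi_k+(\eta_\tau-\eta)\,\Xi_k. \tag{12}$$
It follows that $\mathbb E\Phi_k\ge\Phi_1>0$. The multipliers stay in the range of $M$, and the linear map $(x^k,u^{k-1})\mapsto(p^k,r^k)$ is injective on $\mathbb R^d\times\operatorname{range}M$. Hence $\Phi_k\le C(\|p^k\|^2+\|r^k\|^2)$. ∎

Part 2 is proved in Appendix A. Divergence also occurs with an ordinary sketch on a strongly convex problem.

**Proposition 1.** Let $d=6$, $M=I$, $\rho=\tau=1$, and
$$f(x)=\tfrac12x^THx,\qquad H=\operatorname{diag}\left(\tfrac1\epsilon,\tfrac12,\dots,\tfrac12\right),\qquad g(z)=\tfrac1{2\epsilon}\|z\|^2.$$
Let $\hat H^k$ be the Nyström approximation from one uniformly sampled column, and let $\Theta^k=\hat H^k+\|H-\hat H^k\|I$. There are arbitrarily small $\epsilon>0$, and corresponding starting points, for which the iterates are almost surely unbounded.

*Proof.* The coordinates decouple, and we follow the second one. Since $z^k=\epsilon u^k$,
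$$u^k=\frac{u^{k-1}+x^k}{1+\epsilon},\qquad x^{k+1}=x^k-D^k_{22}\left(\tfrac32x^k+(1-\epsilon)u^k\right).$$
Call $k$ a *hit* if column 1 is sampled. At a hit, $D^k_{22}=2/3$, so $x^{k+1}=-\frac23(1-\epsilon)u^k$ regardless of $x^k$. Otherwise $D_{22}^k$ is $\epsilon/(1+\epsilon)$ or $\epsilon/(1+\frac32\epsilon)$. Start from $u^0=1$ and $x^1=-\frac23(1-\epsilon)$, as if $0$ were a hit.

From one hit to the next, $u$ is multiplied by a factor $R(\epsilon)$ that depends only on the $N$ columns sampled in between. These factors are independent and identically distributed, and $\Pr(N\ge n)=(5/6)^n$. By the strong law of large numbers, it suffices to make $\psi(\epsilon)=\mathbb E\log|R(\epsilon)|$ positive.

At $\epsilon=0$ the recursion gives $R(0)=(1-2N)/3$. Its modulus is $1/3$ for $N\le1$, at least $1$ for $N\ge2$, and at least $3$ for $N\ge5$. So
$$\psi(0)\ge\left((5/6)^5-11/36\right)\log3>0.$$

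Each possible $R$ is holomorphic on the complex disc $|\epsilon|<1/2$, where $|R|\le C^{N+1}$. Up to an additive constant, $\psi$ is therefore a countable sum of nonpositive subharmonic functions, and so is subharmonic. A segment is non-thin at its endpoint [16, Theorem 3.8.3]; that is, every function subharmonic near $0$ has $\limsup_{\epsilon\downarrow0}\psi(\epsilon)=\psi(0)$. The claim follows. ∎

These metrics are bounded, uniformly positive definite, and dominate the Hessian. So (1) cannot simply be dropped from the theory of [1].

## 8 Convergence with the current Hessian

We now let the law of the sketch depend on $x^k$, and impose no threshold on its efficiency.

**Assumption 4.** The solution set of (3) is bounded. The Hessian of $f$ is bounded and Lipschitz. The constants $\sigma,\hat L>0$ satisfy $B_f(x',x)\le\frac{\hat L}2\|x'-x\|^2_{\nabla^2f(x)+\sigma I}$ for all $x,x'$.

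The last condition is the relative smoothness used in [1]. It holds for large enough $\hat L$. Following [1], we take
$$\Theta^k=\hat L\left(\hat H^k+\left(\|\nabla^2f(x^k)-\hat H^k\|+\sigma\right)I\right),\qquad D^k=(\Theta^k+\rho M^TM)^{-1}.$$
We also allow inexact linear solves: $x^{k+1}=x^k-D^kr^k+e^k$, where $\|e^k\|\le\varepsilon^k$ for a given summable sequence. The only new ingredient is the dual step. For any $\beta>0$, set
$$\frac1{\tau_k}=1+\beta\left(\max_{j\le k}\|x^j-x^1\|^3+\sum_{j\le k}\|p^j\|^2+\sum_{j<k}\|r^j/\rho\|^2\right). \tag{13}$$

**Theorem 4.** Let Assumptions 1 and 4 hold, and consider either of the following schemes.

- **(a) NysADMM:** $\hat H^k=\nabla^2f(x^k)$.
- **(b) Sketch-and-solve ADMM:** $f(x)=\ell(Ax)$, where $\nabla^2\ell$ is Lipschitz and positive definite at every point. The matrix $\hat H^k$ is the Nyström approximation of $\nabla^2f(x^k)$, with independent, identically distributed test matrices of any size and law.

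Then almost surely $\inf_k\tau_k>0$, the iterates converge to a saddle point, and
$$|f(\bar x^t)+g(\bar z^t)-F^\star|+\|M\bar x^t-\bar z^t\|=\mathcal O(1/t).$$

Case (b) includes least squares and logistic regression. Rule (13) needs no problem constants. In return, the constant in the rate is not explicit and depends on the sample path.

### 8.1 Our approach

There is no longer a fixed mean metric. We show that the resulting error in the distance inequality is quadratic in $r^k$, up to a term absorbed by $G_k$. A small dual step lets the descent of $\mathcal L_k$ pay for this error. Rule (13) finds such a step and then stops shrinking appreciably. The following lemma is proved in Appendix A.

**Lemma 5.** There is a differentiable, strongly convex $h$, independent of the chosen saddle point, such that in normalized form
$$\phi_k(x^{k+1})\le\phi_k(x^k)-c\|r^k\|^2+C\varepsilon^k, \tag{14}$$
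$$\mathbb E_kX_{k+1}\le X_k-\langle r^k,x^k\rangle+\tfrac12G_k+C(1+\|x^k\|^2)(\|r^k\|^2+\varepsilon^k). \tag{15}$$

### 8.2 Proof of Theorem 4

The step $\tau_k$ is known before the $k$th sketch is drawn. It is nonincreasing, and (13) gives $\tau_k(1+\|x^k\|^2)\le C\tau_k^{1/3}$. Let $Y_k=\tau_{k-1}W_k$. Insert (7) into (15) and multiply by $\tau_k$ to obtain
$$\mathbb E_kY_{k+1}\le Y_k-\tau_k\left(\tfrac12G_k+\|p^k\|^2\right)+C\tau_k^{1/3}\left(\|r^k\|^2+\varepsilon^k\right). \tag{16}$$

*The dual step stays bounded away from zero.* Let $V_k=Y_k+\frac12\mathcal L_k$. Then
$$V_k\ge\tfrac12\left(f(x^k)+g(z^k)\right)+\tfrac14\|y^k\|^2+\tfrac14\|u^{k-1}\|^2\ge\tfrac18\left(f(x^k)+g(z^k)+\|p^k\|^2\right). \tag{17}$$
By (8), (14) and (16),
$$\mathbb E_kV_{k+1}\le V_k-\tfrac{\tau_k}2\|p^k\|^2-\tfrac c4\|r^k\|^2+b_k,\qquad b_k=C\varepsilon^k+\left(C\tau_k^{1/3}-\tfrac c4\right)_+\|r^k\|^2.$$
On the event $\tau_k\to0$, the sequence $b_k$ is summable. Almost surely on this event, $V_k$ is therefore bounded, $\sum\|r^k\|^2<\infty$, and $\sum\tau_k\|p^k\|^2<\infty$.

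The closed convex function $f(x)+g(z)+\|Mx-z\|^2$ is minimized exactly on the bounded solution set. So all its sublevel sets are bounded, and (17) shows that $x^k$ is bounded. Thus $1/\tau_k\le C+\beta S_k$, where $S_k=\sum_{j\le k}\|p^j\|^2$ and $C$ depends on the path. Now $\tau_k\to0$ forces $S_k\to\infty$, and the Abel–Dini theorem gives
$$\sum_k\tau_k\|p^k\|^2\ge\sum_k\frac{S_k-S_{k-1}}{C+\beta S_k}=\infty.$$
This is a contradiction. Hence $\tau_k\downarrow\tau_\infty>0$ almost surely.

*Convergence and rate.* By (13), $\sum(\|p^k\|^2+\|r^k\|^2)<\infty$ almost surely. The Robbins–Siegmund theorem applied to (16) shows that $W_k$ converges and $\sum G_k<\infty$. Lemma 4 gives convergence of the iterates.

The sequence $u^k$ is bounded, and $1/\tau_k$ is monotone and bounded. Summation by parts then shows that
$$t(M\bar x^t-\bar z^t)=\sum_{k\le t}(u^k-u^{k-1})/\tau_k$$
is bounded. Finally, $0\le f(\bar x^t)+g(\bar z^t)\le\frac1t\sum_kG_k$ in normalized form. The objective bound follows as in Section 5.3. ∎

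## 9 Applications

We return to Assumptions 1–3 and the standard dual step $\tau=1$.

### 9.1 Convergence of sketch-and-solve ADMM

**Corollary 1.** Let $M=I$. Let $\hat H$ be a symmetric sketch with $\mathbb E\hat H\preceq H$, and let $\gamma=\|H-\hat H\|$. Take $\Theta=\hat H+(\gamma+\sigma)I$ with $\sigma\ge0$. Then Theorem 1 applies whenever
$$2\,\mathbb E\gamma<\rho+4\sigma.$$

*Proof.* We have $D^{-1}\succeq K+\sigma I$. Operator convexity of the inverse gives
$$P\preceq\mathbb E[D^{-1}]\preceq K+(\mathbb E\gamma+\sigma)I.$$
Since $K\succeq\rho I$, the hypothesis yields $K+\frac23P\prec2(K+\sigma I)$. So there is a constant $q>2/3$ with $K+qP\preceq2D^{-1}$ almost surely, and $\eta\ge q$. ∎

The corollary covers Nyström sketches and unbiased sketches. The scheme of [1] converges as it stands when $\mathbb E\gamma<\rho/2$. Adding the fixed shift $\sigma=\mathbb E\gamma/2$ makes it converge for every sketch size and every penalty.

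If $\sigma=0$ and $\mathbb E\gamma\le\rho/3$, then $P\preceq\frac43K$, and Lemma 1 gives $\eta\ge3/4$. For strongly convex quadratic $f$ with Hessian $H$ and $\rho=\sqrt{\sigma_fL_f}$, we may then take $\kappa_1,\kappa_2\le\frac43(1+\sqrt{L_f/\sigma_f})$. Theorem 2 gives accuracy $\epsilon$ in $\mathcal O(\sqrt{L_f/\sigma_f}\log(1/\epsilon))$ iterations, the same order as exact ADMM [17].

### 9.2 The exact size of a Gaussian sketch

When $M$ is tall, one may sketch the whole system. Write $K=J^TJ\succ0$, and let $S$ have $m\ge d+4$ rows of independent standard normal entries. The debiased sketch is
$$D=(m-d-1)(J^TS^TSJ)^{-1}.$$

**Corollary 2.** Let $d\ge2$. The residuals $p^k,r^k$ tend to zero in mean square, for every problem satisfying Assumptions 1–2 with $K\succ0$ and every starting point, if and only if $m\ge6d+8$.

*Proof.* The matrix $D$ is isotropic. The first two inverse Wishart moments give $\mathbb ED=K^{-1}$ and $\mathbb E[DKD]=\omega K^{-1}$, where
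$$\omega=\frac{(m-1)(m-d-1)}{(m-d)(m-d-3)}.$$
Thus $\eta=2/\omega-1$. By Theorems 1 and 3, the stated property is equivalent to $\omega<6/5$. With $j=m-d$, this reads
$$j^2-(5d+8)j+5(d-1)>0.$$
This convex quadratic is negative at $j=4$ and at $j=5d+7$, and positive at $j=5d+8$. ∎

By comparison, repeating the same step on a fixed quadratic subproblem converges in mean square when $\omega<2$, which takes about $2d$ rows. Interaction with the multiplier roughly triples the required size.

## 10 Conclusion and future work

The metric in generalized Newton ADMM need not settle down. Independent fluctuations are tolerated above the efficiency $2\tau/(2+\tau)$ and can cause divergence below it. With a self-tuning dual step, the method also converges for the current Hessian and, on generalized linear models, for arbitrary Nyström sketches of it. Two questions remain open: explicit constants in Theorem 4, and the threshold when the $z$-subproblem is sketched as well.

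## Appendix A: Proofs not appearing in the main paper

**Proof of Lemma 4.** We take $\rho=1$ but do not translate. Convergence of $W_k$ shows that $(x^k,u^{k-1})$ is bounded. Since $p^k,r^k\to0$ and $\partial g$ has a closed graph, each cluster point $(x,u)$ gives a saddle point $(x,Mx,u)$. In these coordinates,
$$W_k=B_h(x^\star,x^k)+\tfrac1{2\tau_{k-1}}\|u^{k-1}-u^\star\|^2+g^*(u^{k-1})-g^*(u^\star)-\langle Mx^\star,u^{k-1}-u^\star\rangle.$$
Define the linear functionals
$$\Lambda_k(a,b)=\langle\nabla h(x^k)+M^Tu^{k-1},a\rangle+\langle u^{k-1},b\rangle/\tau_{k-1}.$$
Subtracting the sequences $W_k$ of two saddle points shows that $\Lambda_k$ converges almost surely at their difference. Finitely many such differences span all the others. So, almost surely, $\Lambda_k$ converges at all of them simultaneously.

Let $(x',u')$ and $(x'',u'')$ be cluster points. Equating the limits of $\Lambda_k(x'-x'',u'-u'')$ along the two subsequences gives
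$$\langle\nabla h(x')-\nabla h(x''),x'-x''\rangle+\langle u'-u'',M(x'-x'')\rangle+\|u'-u''\|^2/\tau_\infty=0.$$
The middle term is nonnegative because $\partial g$ is monotone. So the cluster points coincide, and $z^k=Mx^k-p^k$ converges too. ∎

**Proof of Theorem 3, part 2.** Choose a rational $q\in(\eta',\eta_\tau)$. For $d$ with $qd$ an integer, let $\Pi$ be a uniformly random orthogonal projector of rank $qd$. Put $D=a\Pi+b(I-\Pi)$ with $0<b<a<1$, and $\Theta=D^{-1}-I$. Then
$$\mathbb ED=\alpha I,\qquad\mathbb ED^2=\omega I,\qquad\eta=2\alpha^2/\omega-\alpha,$$
where $\alpha=qa+(1-q)b$ and $\omega=qa^2+(1-q)b^2$. As $(a,b)\to(1,0)$ we have $\eta\to q$. Fix $a,b$ with $\eta\in(\eta',\eta_\tau)$. All constants below are independent of $d$.

The function in (12) is
$$\Phi_k=\tfrac12\left(1+\tfrac{\eta_\tau}\alpha\right)\|x^k\|^2+\langle u^{k-1},x^k\rangle+\tfrac1{2+\tau}\|u^{k-1}\|^2.$$
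It is positive definite, because $\eta_\tau/\alpha>\tau/2$. The iteration reads
$$u^k=u^{k-1}+\tau x^k,\qquad r^k=u^k+x^k,\qquad x^{k+1}=(I-D^k)x^k-D^ku^k.$$
Since $I-D^k\succeq(1-a)I$, this map and its inverse are uniformly bounded. Thus $c\Phi_k\le\Phi_{k+1}\le C\Phi_k$. The identity $r^{k+1}=r^k+\tau x^k-(1+\tau)D^kr^k$ bounds $x^k$, and hence $u^{k-1}$, in terms of two residuals:
$$\Phi_k\le C\left(\|r^k\|^2+\|r^{k+1}\|^2\right). \tag{18}$$

Given the past, $\Phi_{k+1}$ is a constant plus $\langle v,\Pi r^k\rangle$, where $\|v\|^2\le C\Phi_k$. For a unit vector $w$, the beta-distributed variable $w^T\Pi w$ has variance $2q(1-q)/(d+2)$. By polarization,
$$\operatorname{Var}_k\Phi_{k+1}\le C\Phi_k\|r^k\|^2/d.$$

By (12), $\nu=\mathbb E_k\Phi_{k+1}$ satisfies $\Phi_k+c\|r^k\|^2\le\nu\le C\Phi_k$. Apply the identity
$$\frac1Y=\frac1\nu-\frac{Y-\nu}{\nu^2}+\frac{(Y-\nu)^2}{\nu^2Y}$$
with $Y=\Phi_{k+1}$. It gives
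$$\mathbb E_k\frac1{\Phi_{k+1}}\le\frac1{\Phi_k}-\left(c-\frac Cd\right)\frac{\|r^k\|^2}{\Phi_k^2}.$$
Take $d$ large. Using this inequality twice, together with (18), gives $\mathbb E_k[1/\Phi_{k+2}]\le(1-c)/\Phi_k$. So $\mathbb E[1/\Phi_k]$ decays geometrically. By Markov's inequality and the Borel–Cantelli lemma, $\Phi_k$ grows exponentially almost surely. ∎

**Proof of Lemma 5.** We have $cI\preceq D^k\preceq CI$ and $\Theta^k\succeq\hat L(\nabla^2f(x^k)+\sigma I)$. Put $s=x^{k+1}-x^k$. Assumption 4 gives
$$\phi_k(x^{k+1})-\phi_k(x^k)\le\langle r^k,s\rangle+\tfrac12\|s\|_{(D^k)^{-1}}^2=-\tfrac12\|r^k\|_{D^k}^2+\tfrac12\|e^k\|_{(D^k)^{-1}}^2.$$
This proves (14), since $\varepsilon^k$ is bounded. Also $\|s\|^2\le C(\|r^k\|^2+\varepsilon^k)$.

For any $h$ with a bounded Lipschitz Hessian, the three-point identity gives
$$\begin{aligned}
X_{k+1}-X_k&=\langle\nabla h(x^{k+1})-\nabla h(x^k),x^k\rangle+B_h(x^k,x^{k+1})\\
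&\le-\langle\nabla^2h(x^k)D^kr^k,x^k\rangle+C(1+\|x^k\|)(\|r^k\|^2+\varepsilon^k).
\end{aligned}$$
Let $\bar D(x)$ be the mean of $D^k$ when $x^k=x$. Since $B_f(x^k,x^\star)\le G_k$, Young's inequality reduces (15) to the bound
$$\|\nabla^2h(x)\bar D(x)-I\|^2\le C\,B_f(x,x^\star). \tag{19}$$

In case (a), take $h=\hat L(f+\frac\sigma2\|\cdot\|^2)+\frac12\|M\cdot\|^2$. The left side of (19) is then zero.

In case (b), take $h=\frac12\|\cdot\|_P^2$ with $P=\bar D(x^\star)^{-1}$. Strict convexity of $\ell$ makes $Ax^\star$, and hence $P$, the same for all solutions. Let $\xi=\|A(x-x^\star)\|$. Since $\nabla^2\ell(Ax^\star)\succ0$, for small $\xi$ we have
$$(1-C\xi)\nabla^2f(x^\star)\preceq\nabla^2f(x)\preceq(1+C\xi)\nabla^2f(x^\star).$$
By (2), the Nyström residuals at $x$ and $x^\star$ obey the same inequalities, for every common test matrix. So the Hessian, its residual, and the norm of that residual each change by at most $C\xi$, uniformly in the test matrix. The same then holds for $\Theta$ and $D$. As $D$ is bounded,
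$$\|\bar D(x)-\bar D(x^\star)\|\le C\min\{\xi,1\}\quad\text{for all }x.$$

On the other hand, $\nabla^2\ell$ is uniformly positive definite on the unit ball around $Ax^\star$. Together with convexity, this gives $B_f(x,x^\star)=B_\ell(Ax,Ax^\star)\ge c\min\{\xi,1\}^2$. This proves (19). ∎
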